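\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\spread}{\frac{M_{\max}}{x_{\min}}}

\title{Weighted Packet Selection for Rechargeable Links:\\
Approximation by Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit offline weighted packet selection on a single rechargeable link,
a model of a payment channel. Two players buy capacity for the link and then
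accept or reject each packet of a known sequence. An accepted packet moves
capacity from its sender to its receiver, and a rejected packet incurs a
penalty. Schmid, Svoboda and Yeo proved, by rounding a linear program, that
the minimum total cost can be approximated with ratio $(1+\eps)(1+\sqrt3)$.
We give a short, self-contained proof of their theorem, including its running
time. We place the balance of the link on a grid, compute a shortest path,
and buy enough extra capacity to cover the rounding error. The same proof
gives ratio $(1+\eps)(1+\eta)$ for all $\eps,\eta\in(0,1]$, and hence a fully
polynomial time approximation scheme.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the weighted packet selection problem of Schmid, Svoboda
and Yeo~\cite{SSY}. Two players $u$ and $v$ share one link, and they know in
advance a sequence of $n$ weighted packets, each of which asks to cross the
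link in a given direction. The players have to decide how much capacity to
buy and which packets to serve. We recall the model and the earlier work, and
then describe our proof.

\subparagraph{Rechargeable links.}
At the start, each player deposits some capacity at their own end of the link.
Forwarding a packet of weight $x$ transfers $x$ units from the sender's end to
the receiver's end, and is allowed only if the sender holds that much. The
total capacity therefore stays fixed, and traffic in one direction makes room
for traffic in the other.

\subparagraph{Player actions and costs.}
The packets are handled in order, and each is either accepted in full or
rejected. Acceptance is free. Rejection of a packet of weight $x$ costs
$fx+m$, where $f,m\ge0$ are given. The players minimise the total deposit plus
the total cost of their rejections.

\subparagraph{Motivation and earlier work.}
In a cryptocurrency payment channel, the deposits are locked funds and $fx+m$
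is the fee lost by refusing a payment. Schmid, Svoboda and Yeo showed that the
problem is NP-hard. Their main result \cite[Theorem~10]{SSY} is that it can be
approximated with
\begin{equation}\label{eq:ssy}
  \text{ratio }\ (1+\eps)(1+\sqrt3)
  \quad\text{in time}\quad
  \calO\Bigl(n^{\omega}\cdot\frac1\eps\cdot\log\spread\Bigr).
\end{equation}
Here $x_{\min}$ is the least packet weight, $M_{\max}$ is the least capacity
with which every packet can be accepted, and $\omega\ge2$ is the matrix
multiplication exponent. (Their $n$ counts the variables of a linear program
with about three variables per packet, which gives the same bound.)

Their algorithm guesses the capacity, solves the linear program, and rounds
the solution using a reserve of capacity at each end. The rounding
distinguishes two kinds of packets and three phases. When a reserve runs low,
it looks ahead and rejects large packets, whose cost is then charged to the
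fractional solution. Chatterjee et al.~\cite{CKSSY} restate this rounding with
a heap and extend it to star networks. Online variants are studied by
Bastankhah et al.~\cite{BCMSSY} and by Bienkowski et al.~\cite{BDDPS}. The
latter paper, from 2026, still quotes $1+\sqrt3$ for the offline problem, and
we know of no earlier improvement.

\subparagraph{Our contributions.}
We prove~\eqref{eq:ssy} with no linear program, phases or charging argument.
Once the capacity $M$ is fixed, the state of the link is a single number in
$[0,M]$. If we track this number on a grid of spacing $\delta$, then packet
selection becomes a shortest path problem, and the true state drifts from the
tracked one by at most $n\delta$. Capacity can be bought, so a reserve of
$n\delta$ at each end repairs the drift without changing any decision.

For all $\eps,\eta\in(0,1]$, this gives ratio $(1+\eps)(1+\eta)$ in time
$\calO\bigl(\frac{n^2}{\eps\eta}\log\spread\bigr)$ (Theorem~\ref{thm:main}).
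The case $\eta=1$ implies~\eqref{eq:ssy}. Small $\eta$ gives a fully
polynomial time approximation scheme (FPTAS), which answers the question
in~\cite{SSY} about the best achievable ratio for a single link.

The tools are not new. Dynamic programming over rounded values is the
classical method of Ibarra and Kim~\cite{IK} and Sahni~\cite{Sahni}. Its
closest use is by Avarikioti, Wang and Wattenhofer~\cite[Section~3.2]{AWW},
who propose a dynamic program over rounded payment values on a single channel.
They maximise the number of accepted payments under a hard capacity limit,
which is a different problem, and we do not rely on their analysis. The
geometric search for the capacity and the idea of a reserve at each end come
from~\cite{SSY}. Our contribution is the observation that these tools together
replace both the linear program and its rounding.

\subparagraph{Organisation.}
Section~\ref{sec:definitions} fixes notation. Section~\ref{sec:building}
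proves three short lemmas, and Section~\ref{sec:approx} combines them into the
main theorem. Section~\ref{sec:extension}, which the main theorem does not
need, removes the weights from the running time. Section~\ref{sec:future}
lists open questions.

\section{Notation and definitions}\label{sec:definitions}

For $i\in[n]=\{1,\dots,n\}$, packet $i$ has weight $x_i>0$ and rejection cost
$c_i=fx_i+m$. The proofs use only that $c_i\ge0$. Let $d_i=-x_i$ if the packet
goes from $u$ to $v$, and $d_i=x_i$ otherwise.

A \emph{solution} consists of a total capacity $C\ge0$, the part $b_0$ of it
initially held by $u$, and a set $A\subseteq[n]$ of accepted packets. The
\emph{balance} of $u$ after packet $i$ is
\[
  b_i=\begin{cases}
    b_{i-1}+d_i & \text{if } i\in A,\\
    b_{i-1}     & \text{if } i\notin A.
  \end{cases}
\]
Player $v$ holds $C-b_i$, so the solution is \emph{feasible} exactly when
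$b_0,\dots,b_n\in[0,C]$. Its \emph{rejection cost} is
$R=\sum_{i\notin A}c_i$, and its \emph{cost} is $C+R$. The \emph{empty
solution} has $C=b_0=0$ and $A=\emptyset$.

For a given $A$, the least feasible capacity is $\max_i b_i-\min_i b_i$, which
does not depend on $b_0$. Hence the minimum cost $\opt$ of a feasible solution
is attained. Taking $A=[n]$ computes $M_{\max}$ in time $\calO(n)$ and shows
that $\opt\le M_{\max}$.

Running times count arithmetic operations, including comparisons and rounding
to an integer, and a logarithm in a running time is read as at least~$1$.
Throughout, $\eps,\eta\in(0,1]$. A fixed $\eps>1$ in~\eqref{eq:ssy} is covered
by the case $\eps=1$.

\section{Algorithmic building blocks}\label{sec:building}

We first list a few candidates for the capacity. For each candidate we define
a graph, and then show how to pass from solutions to paths and back.

\subsection{Guessing the capacity}

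As in~\cite{SSY}, the candidates form a geometric progression:
\[
  \calM=\bigl\{x_{\min}(1+\eps)^k : k=0,1,2,\dots\bigr\}
        \cap\bigl[0,(1+\eps)M_{\max}\bigr].
\]
Since $\log_2(1+\eps)\ge\eps$, we have $|\calM|\le2+\frac1\eps\log_2\spread$.

\begin{lemma}\label{lem:guess}
If an optimal solution has capacity $C^*$ and accepts at least one packet,
then some $M\in\calM$ satisfies $C^*\le M\le(1+\eps)C^*$.
\end{lemma}
\begin{proof}
We have $x_{\min}\le C^*\le\opt\le M_{\max}$. Take the first term of the
progression that is at least $C^*$.
\end{proof}

\subsection{Shortest path formulation}

Fix $M>0$, and define the spacing and the grid by
\[
  \delta=\frac{\eta M}{2n},
  \qquad
  \Gamma=\{0,\delta,2\delta,\dots\}\cap[0,M].
\]
The directed multigraph $G_M$ has a vertex $(i,g)$ for every
$i\in\{0,\dots,n\}$ and $g\in\Gamma$. For $i\in[n]$ and $g,h\in\Gamma$, it has
\begin{itemize}
  \item a \textbf{reject arc} of length $c_i$ from $(i-1,g)$ to $(i,g)$;
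  \item an \textbf{accept arc} of length $0$ from $(i-1,g)$ to $(i,h)$,
        provided that $|g+d_i-h|<\delta$.
\end{itemize}
A \emph{full path} is a sequence of $n$ arcs that visits vertices
$(0,g_0),(1,g_1),\dots,(n,g_n)$ in this order, with $g_0$ and $g_n$ arbitrary.
One exists, because a path may use reject arcs only.

\begin{lemma}\label{lem:topath}
If a feasible solution has capacity at most $M$ and rejection cost $R$, then
$G_M$ has a full path of length $R$.
\end{lemma}
\begin{proof}
Round each balance $b_i\in[0,M]$ down to the grid: write $b_i=g_i+r_i$ with
$g_i\in\Gamma$ and $0\le r_i<\delta$. If packet $i$ is rejected, then
$g_i=g_{i-1}$, and we take the reject arc. If it is accepted, then
$|g_{i-1}+d_i-g_i|=|r_i-r_{i-1}|<\delta$, and we take the accept arc from
$(i-1,g_{i-1})$ to $(i,g_i)$. These arcs have total length $R$.
\end{proof}

\subsection{Processing packets along a path}

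In the other direction, we give each player a reserve of $n\delta$ and follow
the decisions of the path.

\begin{lemma}\label{lem:tosolution}
From a full path of length $R$ in $G_M$, one obtains in time $\calO(n)$ a
feasible solution with capacity $(1+\eta)M$ and rejection cost $R$.
\end{lemma}
\begin{proof}
Let the path visit $(0,g_0),\dots,(n,g_n)$. Start with $b_0=g_0+n\delta$, and
accept packet $i$ exactly when the $i$th arc is an accept arc. The rejection
cost is $R$. The difference $b_i-g_i$ starts at $n\delta$. It is unchanged by
a reject arc, and it changes by $|g_{i-1}+d_i-g_i|<\delta$ along an accept
arc. As there are $n$ arcs, it always lies in $[0,2n\delta]=[0,\eta M]$. Since
$g_i\in[0,M]$, every $b_i$ lies in $[0,(1+\eta)M]$.
\end{proof}

\section{An approximation scheme}\label{sec:approx}

Algorithm~\ref{alg:main} computes one shortest path for each candidate
capacity.

\begin{algorithm}[ht]
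\caption{$(1+\eps)(1+\eta)$-approximation algorithm}\label{alg:main}
\begin{algorithmic}[1]
  \Require packets $(d_i,c_i)$ for $i\in[n]$, parameters $\eps,\eta\in(0,1]$
  \Ensure a feasible solution
  \State record the empty solution
  \For{$M\in\calM$}
    \State find a shortest full path in $G_M$
    \State record the solution that Lemma~\ref{lem:tosolution} builds from it
  \EndFor
  \State \Return a recorded solution of least cost
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $\eps,\eta\in(0,1]$, Algorithm~\ref{alg:main} approximates weighted
packet selection for a link with ratio $(1+\eps)(1+\eta)$ in time
$\calO\bigl(\frac{n^2}{\eps\eta}\log\spread\bigr)$. In particular, with
$\eta=1$ it achieves ratio $(1+\eps)(1+\sqrt3)$ in time
$\calO\bigl(n^{\omega}\cdot\frac1\eps\cdot\log\spread\bigr)$.
\end{theorem}
\begin{proof}
Every recorded solution is feasible. Consider an optimal solution, with
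capacity $C^*$ and rejection cost $R^*$. If it accepts no packet, then the
empty solution is optimal. Otherwise, take $M$ from Lemma~\ref{lem:guess}. By
Lemma~\ref{lem:topath}, a shortest full path in $G_M$ has length at most
$R^*$. By Lemma~\ref{lem:tosolution}, the solution recorded for $M$ costs at
most
\[
  (1+\eta)M+R^*\le(1+\eps)(1+\eta)C^*+R^*\le(1+\eps)(1+\eta)\,\opt.
\]

Each graph $G_M$ has $n+1$ layers of at most $2n/\eta+1$ vertices. At most
three arcs leave a vertex $(i-1,g)$, because an accept arc must have
$h=g+\delta\lfloor d_i/\delta\rfloor$ or $h=g+\delta\lceil d_i/\delta\rceil$.
We give distance $0$ to all of layer $0$ and relax the arcs layer by layer,
storing the best incoming arc of each vertex. This finds a shortest full path
in time $\calO(n^2/\eta)$. Multiplying by $|\calM|$ gives the running time.

The last claim follows from $2\le1+\sqrt3$ and $2\le\omega$.
\end{proof}

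\begin{corollary}\label{cor:fptas}
Weighted packet selection for a link, with rational input, has an FPTAS.
\end{corollary}
\begin{proof}
For ratio $1+\gamma$ with $\gamma\in(0,1]$, take
$\eps=\eta=1/\lceil3/\gamma\rceil$, so that $(1+\eps)^2\le1+3\eps\le1+\gamma$.
The number of operations and the exponents $k$ occurring in $\calM$ are
polynomial in the input length and $1/\gamma$. The same therefore holds for
the bit lengths of all numbers computed.
\end{proof}

\section{An extension}\label{sec:extension}

A different list of candidates makes the number of operations independent of
the weights.

\begin{proposition}
For all $\eps,\eta\in(0,1]$, weighted packet selection for a link can be
approximated with ratio $(1+\eps)(1+\eta)$ in time
$\calO\bigl(\frac{n^2}{\eps\eta}\log\frac n\eps\bigr)$.
\end{proposition}
\begin{proof}
Let $U=\sum_i\min(x_i,c_i)$. If $U=0$, the empty solution costs nothing, so
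assume $U>0$. Accepting packet $i$ needs capacity at least $x_i$, and
rejecting it costs $c_i$. Thus $\opt\ge\max_i\min(x_i,c_i)\ge U/n$. The
packets with $x_i\le c_i$ can all be accepted with capacity equal to their
total weight, so $\opt\le U$.

Run Algorithm~\ref{alg:main} with $\calM$ replaced by the terms
$\frac{\eps U}{n}(1+\eps)^k$, $k\ge0$, that are at most $(1+\eps)U$. There are
at most $2+\frac1\eps\log_2\frac n\eps$ of them. Let $C^*$ and $R^*$ be as
above, and let $M$ be the first term of this progression that is at least
$C^*$. Either $M=\eps U/n$ or $M\le(1+\eps)C^*$. In both cases
$M\le C^*+\eps\,\opt\le(1+\eps)U$, so the algorithm tries $M$. By
Lemmas~\ref{lem:topath} and~\ref{lem:tosolution}, it records a solution of
cost at most
$(1+\eta)(C^*+\eps\,\opt)+R^*\le(1+\eps)(1+\eta)\,\opt$.
\end{proof}

\section{Discussion and future work}\label{sec:future}

Corollary~\ref{cor:fptas} and the NP-hardness result of~\cite{SSY} together
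determine the approximability of the offline problem on one link. Every fixed
ratio above $1$ is achievable in polynomial time, and ratio $1$ is not unless
$\mathrm{P}=\mathrm{NP}$. It would be interesting to find an approximation
scheme whose running time is nearly linear in $n$.

Our argument compares the algorithm directly with the integral optimum and
says nothing about the linear relaxation. The rounding of~\cite{SSY} thus
remains relevant for networks~\cite{CKSSY}, where our grid would need one
dimension for each link. We leave open how well the problem can be
approximated when the number of links is part of the input.

\end{document}
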